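# The Min-Max Rate of Distributed Logistic Regression with Exact Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far local computation can replace communication in logistic regression. In each of $R$ rounds, $M$ machines draw $K$ fresh examples each, process them arbitrarily, and learn the exact sum of their messages. Messages may have any length polynomial in the dimension, so they can carry gradients, Hessians or whole examples. Fix $\delta>0$, let $K$ be polynomially large, and allow any polynomial number of machines. We prove that every such algorithm has error at least $B^2/(KR^{2+\delta})$, up to logarithms, against predictors of norm $B$, as long as $R\le B^{2/3-\delta}$. An accelerated local first-order method attains $B^2/(KR^2)$, plus a term that vanishes with $M$. After $\tilde O(B^{2/3})$ rounds, an accelerated Newton method leaves only the vanishing term. Both the rate and its range are therefore tight. The lower bound assumes no noise, privacy constraint or oracle restriction.

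## 1 Introduction

In the intermittent communication setting, $M$ machines optimize a common objective over $R$ rounds, and each machine processes $K$ samples per round. For quadratic objectives with bounded gradient noise, a single round of averaging is optimal (Woodworth et al., 2020). Bullins et al. (2021) built on this fact to design FedSN, a stochastic Newton method whose motivating application is logistic regression. They asked what Hessian-vector products can and cannot achieve in distributed optimization.

We answer this question for logistic regression itself, in the regime of large $K$ and $M$ where they make their comparisons. The answer covers every use of the local examples, including Hessian-vector products.

**Table 1:** Error bounds for logistic regression with examples in the unit ball. We omit constants, logarithms and terms that decrease with $M$.

| Algorithm | Error | Reference |
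|---|---|---|
| Local SGD | $\frac{B^2}{KR}+\frac{B^{5/3}}{K^{1/3}R^{2/3}}$ | Yuan and Ma (2020) |
| FedAc | $\frac{B^2}{KR^2}+\frac{B^{5/3}}{K^{1/3}R^{4/3}}$ | Yuan and Ma (2020) |
| FedSN | exp. decay $+\frac{B^2}{\sqrt K R}$ | Bullins et al. (2021) |
| Algorithm 1 | $\frac{B^2}{KR^2}$ | Theorem 4(a) |
| Accelerated Newton, $R\ge\tilde\Omega(B^{2/3})$ | $0$ | Theorem 4(b) |
| **Every algorithm**, $R\le B^{2/3-\delta}$ | **at least** $\frac{B^2}{KR^{2+\delta}}$ | Theorem 3 |

### Logistic regression and oracle lower bounds

The lower bounds of Woodworth et al. (2021) use a stochastic gradient oracle designed to withhold information. They do not apply to logistic regression, where a stochastic gradient is a multiple of the example that produced it. If messages were unrestricted, the machines could pool their examples and finish in one round.

A lower bound must therefore use the way machines communicate. The methods in Table 1 only add up vectors whose length depends on the dimension. Such sums are still powerful. They can transmit selected examples, recover sparse signals and combine linear equations, and a very large number of machines may contribute to them.

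### Our results

Our main result, Theorem 3, is the lower bound in the last row of Table 1. With the upper bounds of Theorem 4, it shows that the number of rounds needed to reach error $\epsilon$ is

$$1+\min\left\{\frac{B}{\sqrt{K\epsilon}},\ B^{2/3}\right\},\tag{1}$$

up to a factor $B^{\delta}$, in the regime described at the end of Section 3.

The proof has two new components. Theorem 1 bounds what an exact sum over many machines can reveal about a signal hidden among decoys. Theorem 2 encodes a chain of $N$ secret keys in linear inequalities with margin about $N^{-3/2}$. The upper bounds combine known methods, and we include them to establish tightness.

### Comparison with previous methods

The closest lower bound is due to Dagan and Feldman (2020). They show that one round is insufficient for convex linear models under local privacy, statistical queries or very short messages, and they leave multiple rounds open. Arjevani and Shamir (2015) prove multi-round bounds for algorithms with restricted update rules. Assadi et al. (2019) prove such bounds for linear programs with adversarially partitioned constraints. We know of no earlier multi-round lower bound for logistic regression with i.i.d. data and exact averaging.

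Algorithm 1 follows distributed and streaming variance reduction (Frostig et al., 2015; Lee et al., 2017; Wang et al., 2017). The exponent $2/3$ in the upper bound comes from ball acceleration (Carmon et al., 2020, 2021), which Karmarkar et al. (2026) also use for parallel classification. Sokolov et al. (2026) give recent second-order guarantees under statistical similarity.

Our construction borrows several ideas. It combines pointer chasing (Nisan and Wigderson, 1993) with bits masked by parities (Kasiviswanathan et al., 2011). Replacing one machine at a time follows Cheu and Ullman (2021). In place of their privacy assumption we use the entropy increments of a random walk on a group (cf. Kaimanovich and Vershik, 1983). Our fingerprints are those of Aaronson and Wigderson (2009). Theorem 2 is a proof in the style of Sherali and Adams (1990), with coefficients counted in unary as in Göös et al. (2022).

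## 2 Preliminaries

We absorb each label into its example and consider

$$F(x)=\mathbb E_{a\sim\mathcal D}f(x;a),\qquad f(x;a)=\log\left(1+e^{-\langle a,x\rangle}\right).\tag{2}$$

Logarithms are natural unless marked otherwise, and TV denotes total variation distance.

**Assumption 1 (A1).** $\mathcal D$ is uniform on a finite multiset in the unit ball of $\mathbb R^d$. For a given $B\ge1$, the error of an output $\hat x\in\mathbb R^d$ is $\mathbb EF(\hat x)-F^*$, where $F^*=\min_{\|x\|\le B}F(x)$.

**Assumption 2 (A2).** The algorithm runs for $R\ge1$ rounds with $b$-bit sums, where $b\ge1$. In each round:

(a) The earlier sums and a shared random seed determine an abelian group $\mathbb G$ with $|\mathbb G|\le2^b$ and randomized maps $\phi_1,\dots,\phi_M$ into $\mathbb G$.

(b) Machine $j$ draws a fresh sample $Z_j\sim\mathcal D^K$, and everyone learns $\sum_j\phi_j(Z_j)$.

The output is any function of the sums and the seed.

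There is no limit on computation. Exact averaging of $k$ fixed-point numbers of $w$ bits each takes $b=k(w+\lceil\log_2M\rceil)$. Thus A2 contains the fixed-point implementations of Local SGD, FedAc and FedSN with $b=\tilde O(d)$, and of Newton's method with $b=\tilde O(d^2)$. Machines can also broadcast individually by using disjoint coordinates. As in those methods, a machine keeps no private data between rounds.

## 3 Main results

The hard distribution contains random keys $U_1,\dots,U_N$ and a public key $U_0=0$. A few examples carry a bit of $U_{i+1}$ masked by a parity of $U_i$. They are mixed with many decoys, and one needs $U_i$ to tell which examples are real. Proofs are in the appendices.

We first show that an exact sum cannot detect a signal of this kind.

**Theorem 1.** *Let $P_0$ be a product distribution on finitely many blocks, each taking countably many values. Let $u$ be uniform on a finite set $\mathcal U$, and let $P_u$ have density $\mathcal L_u$ with respect to $P_0$. Suppose that:*

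*(i) $\mathbb E_0\mathcal L_u^2\le3$, and $\mathbb E_0\mathcal L_u\mathcal L_{u'}=1$ for $u\ne u'$;*

*(ii) $\mathcal L_u$ depends only on a set $J_u$ of blocks, and each block lies in $J_u$ with probability at most $\beta$.*

*Let $\phi_1,\dots,\phi_M$ map into an abelian group of order at most $2^b$. Let $Q_u$ and $Q_0$ be the laws of $\sum_j\phi_j(Z_j)$ for i.i.d. $Z_j$ drawn from $P_u$ and $P_0$, respectively. Then*

$$\mathbb E_u\,\mathrm{TV}(Q_u,Q_0)\le\frac{4M}{\sqrt{|\mathcal U|}}+4\sqrt\beta\,(b+\log M)^{3/2}.$$

Long keys control the first term, and decoys control the second.

Next we must force every good predictor to reveal a bit of the last key. Fix integers $m,D\ge2$ and $s,t\ge1$, and put

$$q=2^s,\qquad n=m^2s,\qquad N=D^t-1,\qquad\Theta=(\mathbb F_2^n)^N.$$

An element $\Delta=(\Delta_1,\dots,\Delta_N)\in\Theta$ represents the difference between a candidate sequence of keys and the true one. Set $\Delta_0=0$. Let $z_{i,k}\in\{0,1\}$ be bit $k$ of $\Delta_i$, and let $h_i=\sum_kz_{i,k}$. These are real-valued functions on $\Theta$.

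A *test* is the indicator of an $\mathbb F_2$-linear subspace of $\Theta$, and its *rank* is the codimension. Products of tests are tests, and $1-z_{i,k}$ is a test. Read $\Delta_i$ as the coefficients of $m$ polynomials of degree less than $m$ over $\mathbb F_q$. For $\omega\in\mathbb F_q$, let $T_i^\omega$ be the test that all $m$ polynomials vanish at $\omega$. It has rank $ms$ for $i\ge1$, and $T_0^\omega=1$.

**Definition 1.** *A local axiom of weight $w$ is a nonnegative function $\pm T_1\pm\dots\pm T_w$, where the $T_k$ are tests. Its rank is that of $\prod_kT_k$. An axiom for link $i$, where $0\le i<N$, is a function*

$$G\cdot(h_i-2z_{i+1,k}),\qquad G=\prod_{i'\in I}T_{i'}^\omega,\quad\max I=i.$$

*We call $G$ its guard. It has weight $1$ and the rank of $G$.*

Nonnegativity of a link axiom says that correct keys up to $i$ force a correct bit of key $i+1$. Chaining such inequalities without guards would cost a factor $n/2$ in weight at each link. The guards are fingerprints that wrong keys rarely pass, and they make the total weight nearly linear in $N$.

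**Theorem 2.** *Let $L=2n^2D((n+1)^t-1)+1$ and suppose $q\ge D^tL$. There is a multiset of axioms of rank at most $4tms$ whose sum is identically $-z_{N,1}$. Its total weight is $S\le D^{t+2}n^{O(t)}$, and each link has at most $S_0\le D^2n^{O(t)}$ axioms.*

We turn the axioms into examples. One chain then uses squared norm about $S^3\approx R^3$, so there is room for $B^2/R^3$ independent chains. Each link remains hidden if its real examples have probability slightly below $1/K$. Each chain thus contributes error about $R/K$, which leads to our main result.

**Theorem 3.** *For every $\delta\in(0,1)$ and $C\ge1$ there is a constant $A$ such that the following holds. Suppose*

$$d\ge B^2,\qquad K\ge(2bB)^A,\qquad M\le K^C,\qquad R^{3/2+\delta}\log^AK\le B.$$

*Then for every algorithm satisfying A2, there is a distribution satisfying A1 on which*

$$\mathbb EF(\hat x)-F^*\ \ge\ \frac{B^2}{K\,R^{2+\delta}\log^AK}.$$

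The hard instances are separable, with $F^*\le K^{-2}$. If one requires an unconstrained minimizer, adding $\|x\|^2/(KB)^2$ to $F$ gives one of norm at most $\sqrt2B$ and preserves the bound up to a constant.

The following method, together with an accelerated Newton method, matches Theorem 3.

> **Algorithm 1** Accelerated-Local-SVRG$(\lambda,T,J)$
>
> Set $x_0=y_0=0$. For $k=1,\dots,T$:
>
> 1. Let $\Psi_k(x)=F(x)+\frac\lambda2\|x-y_{k-1}\|^2$ on $\{\|x\|\le B\}$, and set $\tilde x=0$.
> 2. Repeat these two rounds $J$ times:
>    - Average $MK$ sample gradients at $\tilde x$ to obtain $\hat g$.
>    - One machine takes $K$ proximal gradient steps on $\Psi_k$ from $\tilde x$, with stepsize $1/40$ and estimates $\nabla f(x;a)-\nabla f(\tilde x;a)+\hat g$ of $\nabla F(x)$. It broadcasts its mean iterate, which becomes $\tilde x$.
> 3. Set $x_k=\tilde x$ and $y_k=x_k+\frac{k-1}{k+2}(x_k-x_{k-1})$.
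>
> Return $x_T$.

**Theorem 4.** *Let $\Lambda=\log(2MKRB)$. There is a universal constant $c_0$ such that the following hold under A1 and A2.*

*(a) If $R\ge c_0\Lambda$ and $b\ge c_0d(\Lambda+\log d)$, then Algorithm 1 with suitable parameters has error*

$$O\left(\frac{B^2\Lambda^2}{KR^2}+\frac{B}{\sqrt{MK}}\right).$$

*(b) If $R\ge c_0B^{2/3}\Lambda^3$ and $b\ge c_0d^2(\Lambda+\log d)$, then an accelerated Newton method has error $O\big(B\sqrt{\Lambda/(MK)}\big)$.*

### Comparison with lower bounds and FedSN

Fix $\delta>0$, $C\ge2$ and $k\ge3$. Take $d=\lceil B^2\rceil$, $b=d^k$ and $M=K^C$, with $K$ a sufficiently large fixed power of $B$, and let $B$ grow.

For $c_0\Lambda\le R\le B^{2/3-\delta}$, Theorems 3 and 4(a) show that the min-max error is $B^2/(KR^2)$, up to $R^\delta$ and logarithms. In this range, Hessian-vector products, full Hessians and higher derivatives of fixed order cannot substantially improve on a first-order method in the worst case. At $R=\tilde O(B^{2/3})$ the error falls to $\tilde O(B/\sqrt{MK})$. Solving for $R$ gives (1) for every $\epsilon$ above this level.

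Theorem 4(a) replaces FedSN's term $B^2/(\sqrt KR)$ by $B^2/(KR^2)$ and keeps its statistical term $B/\sqrt{MK}$. It can also fall below the quasi-self-concordant lower bound of Woodworth et al. (2021). This is consistent, because Algorithm 1 evaluates two gradients on the same example, which their oracle does not allow.

## 4 Future work

Our lower bound requires $K$ to be polynomially large in $B$ and $b$, applies to linear predictors, and assumes that machines discard their examples after each round. The rates for small $K$ and for machines with memory remain open, as does removing the factor $R^\delta$. It would also be useful to know whether Theorem 4(b) holds with $\tilde O(d)$-bit sums.

## A Proof of Theorem 1

Let $\pi_j$ be the law of $\phi_1(Z_1)+\dots+\phi_j(Z_j)$ under $P_0$, with $\pi_0$ the point mass at zero. For a group element $g$, put

$$p_{j,g}(Z)=\pi_{j-1}(g-\phi_j(Z))\in[0,1],\qquad\text{so that}\quad\mathbb E_0p_{j,g}=\pi_j(g).$$

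Switch the machines from $P_u$ to $P_0$ in the order $1,\dots,M$. At step $j$, the machines after $j$ add an independent element, which cannot increase TV. Hence

$$\mathrm{TV}(Q_u,Q_0)\le\sum_{j,g}\big(\mathbb E_0[p_{j,g}(1-\mathcal L_u)]\big)_+.\tag{3}$$

Discard pairs with $\pi_j(g)=0$. Write $p_{j,g}=p^{\rm lo}_{j,g}+p^{\rm hi}_{j,g}$, where $p^{\rm hi}_{j,g}$ is the restriction of $p_{j,g}$ to $\{p_{j,g}>e^2\pi_j(g)\}$. We bound the two contributions to (3) separately.

**The low part.** By (i), the functions $\mathcal L_u-1$ are orthogonal, with squared norms at most $2$. Bessel's inequality gives

$$\sum_u\big(\mathbb E_0[p^{\rm lo}_{j,g}(1-\mathcal L_u)]\big)^2\le2\,\mathbb E_0(p^{\rm lo}_{j,g})^2\le2e^2\pi_j(g)^2.$$

By Cauchy–Schwarz, the expected contribution of all low parts is at most $M\sqrt{2e^2/|\mathcal U|}\le4M/\sqrt{|\mathcal U|}$.

**The mass of the high part.** Let $\alpha_{j,g}=\mathbb E_0p^{\rm hi}_{j,g}$ and $r=p_{j,g}(Z)/\pi_j(g)$. The function $r\log r-r+1$ is nonnegative, and it is at least $r$ when $r>e^2$. Taking expectations over $(g,Z)\sim\pi_j\otimes P_0$ gives

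$$\sum_g\alpha_{j,g}\le\mathbb E[r\log r-r+1]=H(\pi_j)-H(\pi_{j-1}),$$

where $H$ is entropy. The equality holds because both sides equal the mutual information between $Z_j$ and the $j$th partial sum. Telescoping yields $\sum_{j,g}\alpha_{j,g}\le b$.

**The effect of the high part.** Fix $(j,g)$ with $\alpha=\alpha_{j,g}>0$. Let $\mu$ have density $p^{\rm hi}_{j,g}/\alpha$ with respect to $P_0$, so that $\mathrm{KL}(\mu\|P_0)\le\log(1/\alpha)$. Let $\mathrm{KL}_u$ be the divergence between the marginals of $\mu$ and $P_0$ on $J_u$.

The chain rule writes $\mathrm{KL}(\mu\|P_0)$ as a sum of nonnegative terms, one per block. Since $P_0$ is a product, convexity bounds $\mathrm{KL}_u$ by the sum of the terms in $J_u$. By (ii), $\mathbb E_u\mathrm{KL}_u\le\beta\log(1/\alpha)$.

For $\eta>0$, the variational formula for KL and the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give

$$-\eta\,\mathbb E_\mu\mathcal L_u\le\mathrm{KL}_u+\log\mathbb E_0e^{-\eta\mathcal L_u}\le\mathrm{KL}_u-\eta+\tfrac32\eta^2.$$

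Optimizing $\eta$ gives $1-\mathbb E_\mu\mathcal L_u\le\sqrt{6\,\mathrm{KL}_u}$. The expected contribution of this pair is therefore at most $\alpha\sqrt{6\beta\log(1/\alpha)}$.

There are at most $Y=Me^b$ pairs, and $\alpha\log(1/\alpha)\le\alpha\log Y+1/Y$. By Cauchy–Schwarz, the total is at most

$$\sqrt{6\beta\,b\,(b\log Y+1)}\le4\sqrt\beta\,(b+\log M)^{3/2}.\qquad\blacksquare$$

## B Proof of Theorem 2

Write $f\preceq g$ if $g-f$ is identically a sum of axioms. These relations can be added and chained, and equal terms on the two sides can be cancelled.

### B.1 Four rules

Below, $G$ and $G'$ are tests.

**(R0)** We have $0\preceq Gh_i$, and $Gh_i\preceq G'h_i$ whenever $G\le G'$. Moreover,

$$G-G'\preceq G(1-G'),\qquad Gh_i\preceq GG'h_i+nG(1-G').$$

Each is a sum of at most $n$ local axioms of constant weight. For the last relation, these axioms are $G(1-G')(1-z_{i,k})$.

**(R1)** If $G'=\prod_{i\in I}T_i^\omega$ with $|I|\le t$, then $G(1-G')\preceq G\sum_{i\in I}h_i$.

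List the bits of the keys in $I$ as $z_1,z_2,\dots$. Let $G'_k$ be the test obtained by applying $G'$ after zeroing all but the first $k$ of them. Then $G'_0=1$, and $G'_k=G'_{k-1}$ when $z_k=0$. So $G(z_k+G'_k-G'_{k-1})$ is a local axiom. Summing over $k$ proves the rule with weight $O(tn)$.

**(R2)** For $\Omega\subseteq\mathbb F_q$, we have $\sum_{\omega\in\Omega}GT_i^\omega h_i\preceq mGh_i$.

Let $z$ be a bit of $\Delta_i$, and let $E^\omega$ test that the one polynomial containing this bit vanishes at $\omega$. If $z=1$, that polynomial is nonzero and has fewer than $m$ roots. Thus $Gz(m-\sum_{\omega\in\Omega}E^\omega)$ is a local axiom. Apart from $G$, it depends only on that polynomial, so its rank exceeds that of $G$ by at most $ms$. Add the local axioms $Gz(E^\omega-T_i^\omega)$ and sum over the bits. The weight is $O(n(|\Omega|+m))$.

**(R3)** If $G$ is a guard for link $i$, then $Gh_{i+1}\preceq nGh_i$.

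Sum the $n$ link axioms with guard $G$, and add $0\preceq Gh_{i+1}$.

### B.2 The derivation

For $0\le i\le N$ and $0\le\nu\le t$, let $i^{(\nu)}=D^\nu\lfloor i/D^\nu\rfloor$. Thus $i^{(0)}=i$ and $i^{(t)}=0$. Choose distinct points $\omega(i,\ell)\in\mathbb F_q$ for $0\le i\le N$ and $1\le\ell\le L$. Define

$$G^\nu_{i,\ell}=\prod_{\nu\le\nu'<t}T^{\omega(i,\ell)}_{i^{(\nu')}},\qquad P_{i,\ell}=\sum_{\nu<t}G^\nu_{i,\ell}\,h_{i^{(\nu)}},\qquad X_\nu=\sum_{i,\ell}G^\nu_{i,\ell}\,h_{i^{(\nu)}}.$$

Let $X=\sum_{\nu<t}X_\nu=\sum_{i,\ell}P_{i,\ell}$. The tests $G^\nu_{i,\ell}$ are nondecreasing in $\nu$, and $G^0_{i,\ell}$ is a guard for link $i$. We will derive $X\preceq0$.

**Step 1: crossing one link.** Let $i<N$. Each $(i+1)^{(\nu)}$ equals $i+1$ or $i^{(\nu)}$. By (R0), (R1) and (R3),

$$G^0_{i,\ell}-G^0_{i+1,\ell}\preceq G^0_{i,\ell}\Big(h_{i+1}+\sum_{\nu<t}h_{i^{(\nu)}}\Big)\preceq(n+1)P_{i,\ell}.\tag{4}$$

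**Step 2: errors that are new at level $\nu$.** Fix $\nu<t$. Let $u\le N$ be a nonnegative multiple of $D^\nu$, and put $v=u^{(\nu+1)}$. We have $G^0_{u,\ell}=G^{\nu+1}_{u,\ell}T_u^{\omega(u,\ell)}$, so (R0) gives

$$G^{\nu+1}_{u,\ell}h_u\preceq G^0_{u,\ell}h_u+n\big(G^{\nu+1}_{u,\ell}-G^0_{v,\ell}\big)+n\big(G^0_{v,\ell}-G^0_{u,\ell}\big).$$

The first term is $\preceq P_{u,\ell}$. The test $G^0_{v,\ell}$ involves only keys $u^{(\nu')}$ with $\nu'>\nu$, so the second term is $\preceq nP_{u,\ell}$ by (R0) and (R1). The third telescopes by (4). The right side is therefore $\preceq2n^2\sum_{i=v}^uP_{i,\ell}$.

Each $i$ lies in $[v,u]$ for at most $D$ choices of $u$. Hence

$$Y_\nu:=\sum_{u:\,D^\nu\mid u}\ \sum_\ell G^{\nu+1}_{u,\ell}h_u\preceq2n^2DX.\tag{5}$$

**Step 3: a wrong key passes few fingerprints.** Fix $i,\ell,\ell'$ and let $u=i^{(\nu)}$. Then $u^{(\nu')}=i^{(\nu')}$ for $\nu'>\nu$. Apply the last relation of (R0) with $G=G^\nu_{i,\ell}$ and $G'=G^{\nu+1}_{u,\ell'}$. Using (R1) and dropping factors, we obtain

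$$G^\nu_{i,\ell}h_u\preceq G^{\nu+1}_{u,\ell'}T_u^{\omega(i,\ell)}h_u+n\sum_{\nu<\nu'<t}G^{\nu'}_{i,\ell}h_{i^{(\nu')}}.$$

Sum over $i,\ell,\ell'$. For each fixed $(u,\ell')$ the points $\omega(i,\ell)$ are distinct, so (R2) applies. With (5) and $m\le n$, this gives

$$LX_\nu\preceq mY_\nu+nL\sum_{\nu<\nu'<t}X_{\nu'}\preceq2n^3DX+nL\sum_{\nu<\nu'<t}X_{\nu'}.\tag{6}$$

**Step 4: combining the levels.** Multiply (6) by $(n+1)^\nu$ and sum over $\nu<t$. Since $n\sum_{\nu<\nu'}(n+1)^\nu=(n+1)^{\nu'}-1$, cancellation leaves

$$LX\preceq2n^2D\big((n+1)^t-1\big)X=(L-1)X.$$

Thus $X\preceq0$. Finally, $G^0_{0,1}=1$, so telescoping (4) gives

$$z_{N,1}\preceq G^0_{N,1}h_N+1-G^0_{N,1}\preceq(n+1)X\preceq0.$$

The first relation adds the local axiom $(1-G^0_{N,1})(1-z_{N,1})$ and the axioms $G^0_{N,1}z_{N,k}$ for $k>1$. We have written $-z_{N,1}$ as a sum of axioms.

**Counting.** Each $G^\nu_{i,\ell}$ has rank at most $tms$. The largest rank arises in (R1) and is at most $3tms+1\le4tms$.

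We have $L\le Dn^{O(t)}$. Up to factors $n^{O(t)}$, Step 2 has total weight $D^{t+1}L$ and Step 3 has total weight $D^tL^2$. These counts include the nonnegative terms added in (5) and (6). Step 4 multiplies weights by $n^{O(t)}$. Hence $S\le D^{t+2}n^{O(t)}$.

Axioms for link $i$ arise only in (4). For each $\ell$, that relation is invoked at most $tD+1$ times, with multipliers $n^{O(t)}$. Hence $S_0\le DLn^{O(t)}\le D^2n^{O(t)}$. $\blacksquare$

## C Proof of Theorem 3

Implicit constants in this appendix may depend on $\delta$ and $C$, but not on $A$. We take $A$ sufficiently large, which also makes $K$ large.

### C.1 Parameters

Set

$$t=\lceil6/\delta\rceil,\qquad m=\lceil64Ct\rceil,\qquad s=\Big\lfloor\frac{\log_2K}{8tm}\Big\rfloor,\qquad D=\lceil(R+2)^{1/t}\rceil.$$

Then $R<N=O(R)$, $n=O(\log K)$, and

$$2^{4tms}\le\sqrt K,\qquad q^m\ge K^{1/(16t)},\qquad M\le2^{n/4}.\tag{7}$$

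Since $R\le B\le K^{1/A}$, we have $q\ge D^tL$. Theorem 2 supplies axioms with $S\le R^{1+2/t}\log^{O(1)}K$ and $S_0\le R^{2/t}\log^{O(1)}K$. Define

$$\rho=(2n+2)^{-4m},\quad p=\frac{\rho}{2K(2n+1)S_0},\quad\gamma=\frac{16\log K}{B},\quad W=\Big\lfloor\frac1{324\,n^6S^3\gamma^2}\Big\rfloor.$$

The hypothesis on $R$ gives $W\ge1$. Consequently $WS\le B^2$ and

$$WpS\ge\frac{B^2}{KS^2S_0\log^{O(1)}K}\ge\frac{B^2}{KR^{2+\delta}\log^{O(1)}K}.\tag{8}$$

### C.2 The distribution

We first describe one chain, with a uniformly random secret $U\in\Theta$ and $U_0=0$. Each example is specified by a *record*, which determines a function $\psi$ of $\theta\in\Theta$. We set $\theta_0=0$ and read bits as integers in inner products. Repeated axioms are treated as distinct.

*Local records.* Let $g$ be a local axiom of weight $w$. For each coset $V$ of the intersection of its subspaces, the record $(g,V)$ has probability $pw$. Its function is $\psi(\theta)=g(\theta+\tau)/w$, for any $\tau\in V$. The record is *relevant* if $U\in V$.

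*Link records.* Let $g=G(h_i-2z_{i+1,k})$. For each coset $V$ of the subspace of $G$ and each $c\in\{-n,\dots,n\}$, the triple $(g,V,c)$ has probability $p$. The record also contains a vector $\xi$ and a bit $y$. The $n$ coordinates of $\xi$ are independent and equal $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Thus $\xi\bmod2$ is uniform. The record is *live* if $U\in V$, and in that case

$$y=\langle\xi,U_i\rangle+U_{i+1,k}\pmod2.$$

Otherwise $y$ is a uniform bit. The function is

$$\psi(\theta)=2\cdot\mathbf 1[\theta\in V]\Big((\langle\xi,\theta_i\rangle-c)^2-\mathbf 1[\theta_{i+1,k}\not\equiv y+c\ (\mathrm{mod}\ 2)]\Big).$$

The record is *relevant* if it is live and $c=\langle\xi,U_i\rangle$.

**Lemma 1.** *Every record of positive probability has $\psi(U)\ge0$. The relevant records have total probability $pS$, and*

$$\mathbb E\Big[\psi(\theta)+\frac1{2S}\ \Big|\ \text{relevant}\Big]=\frac{(-1)^{U_{N,1}}}{S}\Big(\frac12-\theta_{N,1}\Big).$$

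*Proof.* Local axioms are nonnegative. A link record that is not live has $\psi(U)=0$. For a live record, either the square at $U$ is at least $1$, or $c=\langle\xi,U_i\rangle$ and the subtracted indicator vanishes.

Put $\Delta=\theta+U$. A local axiom $g$ of weight $w$ has relevant mass $pw$ and contributes $p\,g(\Delta)$ to $\mathbb E[\psi(\theta)\mathbf 1_{\rm relevant}]$.

For a link axiom $g$, exactly one pair $(V,c)$ is relevant for each $\xi$. Its relevant mass is therefore $p$, and $\xi$ keeps its law under this conditioning. Since $\mathbb E\langle\xi,\theta_i-U_i\rangle^2=h_i/2$, this axiom also contributes $p\,g(\Delta)$.

By Theorem 2 the contributions sum to $-p\,z_{N,1}$. Finally, $\frac12-z_{N,1}=(-1)^{U_{N,1}}(\frac12-\theta_{N,1})$. $\square$

**Features.** Collect the following subspaces:

- $\Theta$ itself;
- the subspaces of all tests in local axioms;
- for each link axiom, the guard's subspace intersected with the vanishing of at most two bits of key $i$, or of bit $k$ of key $i+1$.

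There are at most $n^2S$ of them. Let $\Phi(\theta)$ list the indicators of all their cosets at $\theta$. Exactly one coset of each subspace contains $\theta$, so $\|\Phi(\theta)\|\le n\sqrt S$.

For any linear combination $\psi$ of these indicators, there is a unique $a_\psi\in\operatorname{span}\Phi(\Theta)$ with $\langle a_\psi,\Phi(\theta)\rangle=\psi(\theta)$ for all $\theta$. It depends linearly on the function $\psi$. It is the orthogonal projection of any coefficient vector for $\psi$, so its norm is at most the sum of the absolute coefficients. For a record, that sum is at most $8n^2+2$.

Give the record the vector $a=a_{\psi+1/(2S)}/(9n^2)$. Then $\|a\|\le1$, and Lemma 1 gives $\langle a,\Phi(U)\rangle\ge1/(18n^2S)$ on the support.

**Many chains.** Place $W$ chains in orthogonal spaces, with independent secrets $\mathbf U=(U^1,\dots,U^W)$. By (7), all their records together have probability at most $WpS(2n+1)\sqrt K\le B^2/\sqrt K\le1$. Assign the remaining probability to a record with $\psi=0$ in the first chain. All probabilities are rational, so the distribution is uniform on a finite multiset. The vector

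$$x_{\mathbf U}=\frac{(\Phi(U^1),\dots,\Phi(U^W))}{n\sqrt{SW}}$$

has norm at most $1$, and $\langle a,x_{\mathbf U}\rangle\ge1/(18n^3S^{3/2}\sqrt W)\ge\gamma$ on the support.

**Reducing the dimension.** We use the Johnson–Lindenstrauss lemma. A Gaussian matrix $\Pi$ with $d$ rows and entries of variance $1/d$ preserves the inner product of two fixed vectors in the unit ball to within $\gamma/2$, except with probability $4e^{-\Omega(d\gamma^2)}$.

Here $d\gamma^2\ge256\log^2K$, and there are $K^{O(1)}$ possible records, counting both values of $y$. By a union bound and averaging, we can fix $\Pi$, independently of $\mathbf U$, with two properties. First, $\|\Pi a\|\le2$ for all possible records. Second, at least $9/10$ of the secrets are *good*, meaning that $\|\Pi x_{\mathbf U}\|\le2$ and $\langle\Pi a,\Pi x_{\mathbf U}\rangle\ge\gamma/2$ on the support.

The examples of $\mathcal D$ are the vectors $\Pi a/2$. For a good secret, the predictor $B\Pi x_{\mathbf U}/2$ has norm at most $B$ and margin at least $B\gamma/8=2\log K$. Thus

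$$F^*\le K^{-2}.\tag{9}$$

### C.3 The last key stays hidden

Consider one chain and fix the secrets of all the others. In each round, give every machine a Poisson$(2K)$ number of records. It runs the original algorithm on the examples of $K$ of them, chosen in random order. This reproduces the original experiment except with probability $MRe^{-K/4}\le1/20$.

The counts of distinct records are now independent. By the choice of $p$, the number of live records of a given link on a given machine is Poisson with mean at most $\rho$.

Let $\mathcal W_i$ be the sampling rule in which $y$ is uniform in all records of links $i,\dots,N-1$. It depends only on $U_1,\dots,U_i$, and $\mathcal W_N$ is the true rule.

**Lemma 2.** *Fix $1\le i<N$, the maps used in one round, and all keys except $U_i$. For uniform $U_i$, the expected TV between the laws of the sum under $\mathcal W_{i+1}$ and $\mathcal W_i$, given $U_i$, is at most*

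$$\zeta=9q^{-m/4}(b+\log M)^{3/2}.$$

*Proof.* The two rules differ only in the records of link $i$. Call these $Z_j$ on machine $j$. Among the other records, $U_i$ affects only the bits $y$ of live records of link $i-1$. Which of those records are live is determined by the fixed keys.

Condition on all private randomness and all records outside link $i$, except for those bits $y$. The conditioned variables are independent of $U_i$ and the $Z_j$. Machine $j$'s message is now a fixed function of $Z_j$ and of the bits of $U_i$ in a fixed set $I_j$. The size of $I_j$ is at most the machine's number of live records of link $i-1$.

Let $\kappa=\lfloor ms/(4\log_2(2n+2))\rfloor$. All $I_j$ have size at most $\kappa$, except with probability $M\rho^{\kappa+1}\le M2^{-n}$. In that case, partition the machines into at most $(n+1)^\kappa$ classes according to $I_j$. Given $U_i$, the sums of different classes are independent, so it suffices to add their TV distances.

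Fix the class with set $I$, and condition on the bits of $U_i$ in $I$. Then $u=U_i$ is uniform on a set $\mathcal U$ of size at least $2^{n-\kappa}$, and the messages of the class are fixed functions of the $Z_j$.

We apply Theorem 1, with $P_0$ and $P_u$ the laws of $Z_j$ under $\mathcal W_i$ and $\mathcal W_{i+1}$. The density is $\mathcal L_u=\prod(1+\chi_u)$, where the product runs over the records in $Z_j$ and

$$\chi_u=\mathbf 1[\text{the record is live when }U_i=u]\cdot(-1)^{y+\langle\xi,u\rangle+U_{i+1,k}}.$$

Write $\int$ for integration against the Poisson intensity under $P_0$. Since $y$ is uniform, $\int\chi_u=0$. The Poisson product formula then gives

$$\mathbb E_0\mathcal L_u\mathcal L_{u'}=\exp\Big(\int\chi_u\chi_{u'}\Big).$$

For $u\ne u'$ the integral is zero, because $\xi\bmod2$ is uniform and independent of $(g,V)$. For $u=u'$ it is at most $\rho\le1$. This proves (i).

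For (ii), take one block for each pair $(g,V)$. The density $\mathcal L_u$ depends only on the live blocks. Every guard for link $i$ has a factor $T_i^\omega$, so a block is live for at most a $q^{-m}$ fraction of all $u\in\mathbb F_2^n$. Thus (ii) holds with $\beta=2^\kappa q^{-m}$.

Since $(n+1)^\kappa2^{\kappa/2}\le q^{m/4}$, the total distance is at most

$$M2^{-n}+4q^{m/4}\Big(M2^{-n/2}+q^{-m/2}(b+\log M)^{3/2}\Big).$$

By (7), $M2^{-n/2}\le2^{-n/4}\le q^{-m/2}$, so this is at most $\zeta$. $\square$

Define an *ideal experiment* that uses $\mathcal W_r$ in round $r$. Its transcript before round $r$ depends only on $U_1,\dots,U_{r-1}$. Hence each $U_i$ with $i\ge r$ is uniform given that transcript, the shared seed and the other keys.

Apply Lemma 2 for $i=r,\dots,N-1$. Given $U$ and an ideal past, the true and ideal laws of round $r$ differ by at most $N\zeta$ in expected TV. Replacing the rounds one at a time, the joint laws of $U$ and the transcript differ by at most

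$$RN\zeta\le9RN\,K^{-1/(64t)}(b+\log M)^{3/2}\le\frac1{20}.$$

In the ideal experiment, $\hat x$ is independent of $U_N$, because $R<N$.

### C.4 Completing the proof

By Lemma 1 and linearity, the mean of the relevant examples of a chain is $(-1)^{U_{N,1}}v$, for a vector $v$ that does not depend on the secret.

In the ideal experiment, $(-1)^{U_{N,1}}\langle v,\hat x\rangle\le0$ with probability at least $1/2$. In the original experiment, this event has probability at least $2/5$. With probability at least $3/10$, it occurs and the secret is good.

On this event, Jensen's inequality shows that the relevant examples of the chain have mean loss at least $\log2$. They have probability $pS$, and all losses are nonnegative. Summing over the chains gives

$$\mathbb E\big[F(\hat x)\,\mathbf 1_{\rm good}\big]\ge\tfrac3{10}\log2\cdot WpS\ge\tfrac15WpS.$$

So some good secret has $\mathbb EF(\hat x)\ge WpS/5$. By (9), its error is at least $WpS/5-K^{-2}$. The hypothesis on $R$ and (8) give $WpS\ge1/K$, so the error is at least $WpS/10$. The theorem follows from (8). $\blacksquare$

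## D Proof of Theorem 4

All transmitted numbers are rounded toward zero, with precision $(2dMKRB)^{-O(1)}$. This fits in the stated values of $b$, and the rounding errors are absorbed in the sampling errors below.

### D.1 Part (a)

We use two published results.

*Prox-SVRG* (Xiao and Zhang, 2014, Theorem 1). Consider a $\lambda$-strongly convex objective that is an average of convex $H$-smooth functions plus a closed convex term. One epoch of $K$ steps, with stepsize $\eta<1/(4H)$ and an exact anchor gradient, multiplies the expected suboptimality by at most

$$\frac1{\lambda\eta(1-4H\eta)K}+\frac{4H\eta(K+1)}{(1-4H\eta)K}.$$

For $H=1/4$, $\eta=1/40$ and $\lambda\ge600/K$, this is at most $1/8$.

*Inexact acceleration* (Schmidt et al., 2011, Proposition 2, with zero smooth part). If $x_k$ minimizes $\Psi_k$ to within $\epsilon_k$, then the outer iteration of Algorithm 1 satisfies

$$F(x_T)-F^*\le\frac{2\lambda}{(T+1)^2}\Big(B+2\sum_kk\sqrt{2\epsilon_k/\lambda}+\Big(2\sum_kk^2\epsilon_k/\lambda\Big)^{1/2}\Big)^2.$$

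By Cauchy–Schwarz, this is $O(\lambda B^2/T^2+T\sum_k\epsilon_k)$.

Consider one epoch, and let $v=\hat g-\nabla F(\tilde x)$. Then $\mathbb E\|v\|^2=O(1/(MK))$. Conditionally on $\hat g$, the epoch is exact Prox-SVRG for $\Psi_k+\langle v,\cdot\rangle$.

Let $\mathrm{gap}$ and $\mathrm{gap}'$ denote suboptimality for $\Psi_k$ and for this perturbed objective. Strong convexity and the inequality $|\langle v,w\rangle|\le\frac\lambda4\|w\|^2+\|v\|^2/\lambda$ give

$$\mathrm{gap}\le2\,\mathrm{gap}'+2\|v\|^2/\lambda,\qquad\mathrm{gap}'\le2\,\mathrm{gap}+2\|v\|^2/\lambda.$$

Each epoch therefore halves the expected gap, up to an additive $O(1/(\lambda MK))$. The initial gap is at most $1+5\lambda B^2$.

Take $J=\Theta(\Lambda)$, $T=\lfloor R/(2J)\rfloor$ and $\lambda=\max\{600/K,\ T^2/(B\sqrt{MK})\}$. Then $\mathbb E\epsilon_k=O(1/(\lambda MK))$, and the error is

$$O\Big(\frac{\lambda B^2}{T^2}+\frac{T^2}{\lambda MK}\Big)=O\Big(\frac{B^2\Lambda^2}{KR^2}+\frac B{\sqrt{MK}}\Big).$$

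### D.2 Part (b)

We use Theorem 1 of Carmon et al. (2021) with ball radius $1$. For a convex $1$-Lipschitz $F$, their algorithm finds $x$ with $F(x)\le F^*+\epsilon$ using $O(B^{2/3}\log^2(2B/\epsilon))$ oracle calls. Each call must minimize

$$\Psi(x)=F(x)+\tfrac\lambda2\|x-y\|^2\quad\text{over }\|x-y\|\le1$$

to within a tolerance $\Omega(\epsilon^2/(\lambda B^2))$, where $\Omega(\epsilon/B)\le\lambda\le O(1)$. The algorithm returns the best of its iterates, all of which have norm $O(B)$.

One round estimates a gradient or Hessian of $F$. By Hoeffding's inequality in Hilbert space, with probability at least $1-1/(MK)$ all these estimates have Euclidean or Frobenius error at most $\tau=\Theta(\sqrt{\Lambda/(MK)})$. Let $\epsilon$ be a large constant multiple of $B\tau$. If $\epsilon\ge1$, output zero. Otherwise every call has $\tau\le\lambda/20$.

To answer a call, estimate $\nabla^2\Psi(y)$ by a symmetric matrix $\hat H$. Logistic loss is $1$-quasi-self-concordant, so on the unit ball around $y$ its Hessian stays within a factor $e$ of its value at $y$. Hence, in the semidefinite order,

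$$\tfrac13\hat H\le\nabla^2\Psi(x)\le3\hat H\quad\text{on the ball},\qquad\hat H\ge\tfrac\lambda2I.$$

Starting at $x=y$, repeatedly estimate $\nabla\Psi(x)$ by $\hat g$ and move to

$$x^+=\arg\min_{\|w-y\|\le1}\ \langle\hat g,w-x\rangle+2\|w-x\|_{\hat H}^2.$$

For every $v$ we have $|\langle\hat g-\nabla\Psi(x),v\rangle|\le\frac12\|v\|^2_{\hat H}+\tau^2/\lambda$. Applying this twice gives, for every $w$ in the ball,

$$\Psi(x^+)\le\Psi(x)+\langle\nabla\Psi(x),w-x\rangle+\tfrac52\|w-x\|_{\hat H}^2+2\tau^2/\lambda.$$

Let $x^*$ minimize $\Psi$ on the ball, and take $w=x+(x^*-x)/15$. The lower bound on the Hessian gives

$$\Psi(x^+)-\Psi(x^*)\le\tfrac{14}{15}\big(\Psi(x)-\Psi(x^*)\big)+2\tau^2/\lambda.$$

After $O(\Lambda)$ rounds the gap is at most $60\tau^2/\lambda$, which meets the tolerance.

One further round per outer iterate estimates its value to within $O(B\tau)$, with the same confidence. This suffices to select the output. The total number of rounds is $O(B^{2/3}\Lambda^3)$. The failure event contributes $O(B/(MK))$, so the expected error is $O(B\tau)$. $\blacksquare$
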